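# Vanishing of the Conjugate Gradient Term and Sharp Convergence Order of the Derivative-Free MLSCD Method in Normalized Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free conjugate gradient projection methods recover sparse signals by solving the equation $\min\{w,Hw+c\}=0$, which is equivalent to $\ell_1$-regularized least squares. We ask what the conjugate gradient term contributes in the derivative-free MLSCD method of Ibrahim et al. (Filomat, 36(6), 2011–2024). Let $A$ be the sensing matrix, $\kappa$ the first trial step and $\gamma$ the line search constant. If $\|A\|=1$ and $\gamma\kappa<1$, the MLSCD parameter is zero at every iteration, from every starting point, if and only if $\kappa\le 1/2$. The published image restoration tests use $\kappa=1/2$. If $\|A\|^2<2$, then for all parameter values the residual and the objective error of the $N$th iterate are $O(1/N)$; the usual analysis for monotone equations gives only $O(N^{-1/2})$ for the best residual. Under the same normalization, every method with the same line search and projection step stays within an explicit distance of one gradient flow, whatever its directions. For matrices with orthonormal rows, no choice of directions improves the worst-case order $1/N$ uniformly in the regularization parameter.

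*2020 Mathematics Subject Classification.* 90C30, 65K05.

*Keywords.* Compressive sensing, Conjugate gradient method, Projection method, Last-iterate convergence, Moreau envelope.

## 1. Introduction

Let $b\in\mathbf R^m$ consist of linear measurements of a sparse signal, taken with a nonzero matrix $A\in\mathbf R^{m\times n}$. A standard estimate of the signal is a solution of

$$\min_x\ f(x):=\tfrac12\|Ax-b\|^2+\tau\|x\|_1,\qquad \tau>0. \tag{1}$$

After $N$ iterations, iterative shrinkage thresholding has objective error $O(1/N)$ on (1), and its accelerated version FISTA has error $O(1/N^2)$ [1]. Another family of algorithms first turns (1) into a system of equations. This paper concerns that family.

### 1.1. Reformulation of the Model

Following Figueiredo, Nowak and Wright [2], write $x=u-v$ with $w=(u,v)\in E:=\mathbf R^{2n}_+$. Let $e\in\mathbf R^{2n}$ be the vector of ones and put

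$$q(w)=\tfrac12\|A(u-v)-b\|^2+\tau e^Tw .$$

Then $f(u-v)\le q(w)$ on $E$, and $\min_Eq=\min f=:f_*$. Moreover $\nabla q(w)=Hw+c$, where

$$H=\begin{bmatrix}A^TA&-A^TA\\-A^TA&A^TA\end{bmatrix},\qquad c=\tau e+\begin{bmatrix}-A^Tb\\A^Tb\end{bmatrix},\qquad \|H\|=2\|A\|^2 .$$

The minimizers of $q$ on $E$ form a nonempty set $S$. It is the solution set of

$$G(w):=\min\{w,Hw+c\}=0, \tag{2}$$

with the minimum taken componentwise.

Xiao et al. [3, 4] solved (2) by the hyperplane projection technique of Solodov and Svaiter [5]. Many search directions have since been proposed for this purpose; see [6] for a recent account. Ibrahim et al. [7] adapted the MLSCD direction of Stanimirović et al. [8], whose parameter is the smaller of the Liu–Storey and conjugate descent parameters, truncated at zero. Their convergence theorem for the resulting DF-MLSCD method gives $\liminf\|G(w_k)\|=0$ when $G$ is monotone and Lipschitz continuous.

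The complexity of projection methods for general monotone equations is studied, for instance, in [9, 10]. The standard argument bounds the best of the first $N$ residuals by $O(N^{-1/2})$. For the related extragradient method, this order is known for the last iterate [11, 12]. For composite convex minimization, Nguyen et al. [13] obtained objective error $O(1/N)$ for a proximal extragradient method, with step restrictions that make the objective decrease. That analysis does not cover conjugate gradient directions or the hyperplane step.

The analysis in [7] uses only an upper bound on the size of the MLSCD parameter, so it would be unchanged if the parameter were always zero. This suggests a question that we have not seen asked: *when is the MLSCD parameter nonzero, and what can it change when it is?* For $\|A\|^2<2$ we prove the following.

* The parameter vanishes identically if the first trial step satisfies $\kappa\le1-\|A\|^2/2$. For every $A$ of norm one this threshold is sharp, among parameters with $\gamma\kappa<1$ (Theorem 3.6).
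* For arbitrary directions, the iterates follow the projected gradient flow of $q$ up to a time change, with an error bounded uniformly in time (Theorem 3.7).
* For arbitrary directions, the residual never exceeds a fixed multiple of any earlier residual. For DF-MLSCD the last residual is $O(1/N)$, with a dimension-free constant (Theorem 3.8 and Corollary 3.9). Thus the complexity on (2) is $O(\varepsilon^{-1})$ instead of $O(\varepsilon^{-2})$.
* If $AA^T=I$ and the starting signal $A^Tb$ does not already solve basis pursuit, no directions improve the order $1/N$ uniformly in $\tau$ (Theorem 4.1).

Some tools are borrowed. We use the Moreau envelope as a Lyapunov function, as Davis and Drusvyatskiy [14] do for stochastic methods. Passing from function values to residuals over the second half of a run is a device of Nesterov [15]. The comparison with a flow follows the pattern of error estimates for evolution equations [16, 17]. The main new ingredients are Lemma 3.5 and the minimum principle in the proof of Theorem 3.8.

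Section 2 recalls the algorithm, and Section 3 contains the analysis. Section 4 applies it to signal and image recovery.

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $P_E$ for the projection onto $E$. Let $Q=q$ on $E$ and $Q=+\infty$ elsewhere. Then

$$p\in\partial Q(y)\iff y\ge0,\quad \nabla q(y)-p\ge0,\quad y^T(\nabla q(y)-p)=0. \tag{3}$$

For iterates $w_k=(u_k,v_k)$ we write $x_k=u_k-v_k$, $g_k=G(w_k)$ and $R=\operatorname{dist}(w_0,S)$.

## 2. Algorithm

We state the method of [7] with zero tolerance.

**Algorithm 2.1 (DF-MLSCD).**

**Input.** $w_0\in E$, $\kappa>0$, $\gamma>0$, $\xi\in(0,1)$. Set $k=0$.

**Step 0.** Stop if $g_k=0$. Otherwise take $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-g_k+\delta_k\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)s_{k-1},\qquad 
\delta_k=\max\Big\{0,\min\Big\{\frac{g_k^T(g_k-g_{k-1})}{-g_{k-1}^Td_{k-1}},\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}}\Big\}\Big\}.$$

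**Step 1.** Let $\alpha_k$ be the largest $\alpha\in\{\kappa,\kappa\xi,\kappa\xi^2,\dots\}$ such that

$$-G(w_k+\alpha d_k)^Td_k\ge\gamma\alpha\|d_k\|^2. \tag{4}$$

**Step 2.** Put $s_k=\alpha_kd_k$, $z_k=w_k+s_k$ and $h_k=G(z_k)$.

**Step 3.** Put

$$\varrho_k=\frac{-h_k^Ts_k}{\|h_k\|^2},\qquad w_{k+1}=P_E[w_k-\varrho_kh_k]. \tag{5}$$

Increase $k$ by one and go to Step 0.

**Lemma 2.2.** *The algorithm is well defined and $g_k^Td_k=-\|g_k\|^2$. For $k\ge1$ we have $0\le\delta_k\le\|g_k\|^2/\|g_{k-1}\|^2$, and*

$$\delta_k=0\iff g_k^T(g_k-g_{k-1})\le0. \tag{6}$$

*Proof.* The vector $d_k+g_k$ is orthogonal to $g_k$, which gives the identity (this is [7, Lemma 2.2]). Hence both denominators in $\delta_k$ equal $\|g_{k-1}\|^2$, and the claims on $\delta_k$ follow. By continuity, (4) holds for small $\alpha$, and (4) forces $h_k\ne0$. □

Several of our results do not depend on the formula for $d_k$.

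**Definition 2.3.** A finite or infinite sequence $\{w_k\}\subset E$ is *admissible* if it satisfies (5), where $s_k$ is any nonzero vector, $z_k=w_k+s_k$, $h_k=G(z_k)$, and

$$-h_k^Ts_k\ge\gamma\|s_k\|^2. \tag{7}$$

Its *clock* is $t_k=\varrho_0+\dots+\varrho_{k-1}$, with $t_0=0$.

Every method that uses (4) and (5) generates admissible sequences, whatever its directions and trial steps.

## 3. Convergence Analysis

The following normalization is in force from now on.

**Assumption 3.1.** $\|A\|^2<2$.

It holds when $A$ has orthonormal rows. It can always be arranged by replacing $(A,b,\tau)$ with $(\theta A,\theta b,\theta^2\tau)$ for a small $\theta>0$, which preserves the solutions of (1). We put

$$\beta=1-\frac{\|A\|^2}{2},\qquad K=\frac{(1+1/\gamma)^2}{4\beta}\ \ge\ \max\Big\{\frac14,\frac1\gamma\Big\}.$$

Part (ii) of the next lemma is the known cocoercivity of the forward-backward residual; compare [18]. We include its proof because (iii) comes from the same computation.

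**Lemma 3.2.** *The following hold for all $z,y\in\mathbf R^{2n}$.*

(i) $\|G(z)-G(y)\|\le4\|z-y\|$.

(ii) $(G(z)-G(y))^T(z-y)\ge\beta\|G(z)-G(y)\|^2$.

(iii) *If $p\in\partial Q(y)$, then $\|G(y)\|\le\|p\|$ and*
$$G(z)^T(z-y)\ge\beta\|G(z)\|^2+p^T(z-G(z)-y).$$

(iv) *If $z\in E$, then* $q(z)-f_*\le\big(4\operatorname{dist}(z,S)+2\tau\sqrt n\big)\|G(z)\|$.

*Proof.* The vectors $T(z)=z-G(z)$ and $\nu(z)=\nabla q(z)-G(z)$ are the positive and negative parts of $(I-H)z-c$. They are therefore nonnegative and orthogonal. Both are $3$-Lipschitz in $z$, because $0\preceq H\preceq4I$. This gives (i).

For any vectors $a,h$, completing the square gives

$$(a-h)^T(Ha-h)\ge\|h\|^2-h^Ta-\tfrac14h^THh\ge\beta\|h\|^2-h^Ta. \tag{8}$$

Take $a=z-y$ and $h=G(z)-G(y)$. The left side of (8) is then $(T(z)-T(y))^T(\nu(z)-\nu(y))\le0$, which proves (ii).

For (iii), let $\bar\nu=\nabla q(y)-p$. By (3), $\min\{y,\bar\nu\}=0$, while $G(y)=\min\{y,\bar\nu+p\}$. So $\|G(y)\|\le\|p\|$. With $a=z-y$ and $h=G(z)$, we also have

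$$0\ge(T(z)-y)^T(\nu(z)-\bar\nu)=(a-h)^T(Ha-h+p),$$

and (8) completes the proof of (iii).

For (iv), let $w_*$ be the point of $S$ nearest to $z$. Since $\nu(z)^Tw_*\ge0$ and $\nu(z)^Tz=\nu(z)^TG(z)$, convexity gives

$$q(z)-f_*\le(G(z)+\nu(z))^T(z-w_*)\le\big(\|z-w_*\|+\|\nu(z)\|\big)\|G(z)\|.$$

The vector $\nu(w_*)=\nabla q(w_*)$ is nonnegative, and its entries $i$ and $n+i$ add up to $2\tau$. Hence $\|\nu(z)\|\le2\tau\sqrt n+3\|z-w_*\|$. □

**Lemma 3.3.** *Let $\{w_k\}$ be admissible and let $p\in\partial Q(y)$.*

(i) $0<\varrho_k\le1/\gamma\le K$ *and* $\|w_{k+1}-w_k\|\le\varrho_k\|h_k\|\le\|s_k\|$.

(ii) *We have*
$$\|w_{k+1}-y\|^2\le\|w_k-y\|^2-2\varrho_kp^T(w_k-y)+2K\varrho_k\|p\|^2-\|w_{k+1}-w_k\|^2. \tag{9}$$
*In particular, $\|w_k-w_*\|$ is nonincreasing for each $w_*\in S$.*

(iii) *If $\|w_j-y\|\le\Lambda\|p\|$ with $\Lambda>0$, then for $k\ge j$,*
$$\|w_k-y\|\le\big(\Lambda+(1+K/\Lambda)(t_k-t_j)\big)\|p\|.$$

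*Proof.* By (7), $\varrho_k>0$ and $\|s_k\|\le\|h_k\|/\gamma$. By (5), $\varrho_k\|h_k\|\le\|s_k\|$. Since $P_E$ is nonexpansive, (i) follows.

Since $y\in E$ and $h_k^T(w_k-z_k)=\varrho_k\|h_k\|^2$,

$$\|w_{k+1}-y\|^2\le\|w_k-\varrho_kh_k-y\|^2=\|w_k-y\|^2-\varrho_k^2\|h_k\|^2-2\varrho_kh_k^T(z_k-y).$$

Lemma 3.2(iii) and $\|s_k-h_k\|\le(1+1/\gamma)\|h_k\|$ yield

$$h_k^T(z_k-y)\ge p^T(w_k-y)+\beta\|h_k\|^2-(1+1/\gamma)\|p\|\|h_k\|\ge p^T(w_k-y)-K\|p\|^2 .$$

This proves (9). The choice $y=w_*$, $p=0$ gives the rest of (ii).

Finally, suppose $\|w_k-y\|\le r\|p\|$ with $r\ge\Lambda$. Then (9) gives

$$\|w_{k+1}-y\|^2\le(r^2+2\varrho_kr+2K\varrho_k)\|p\|^2\le\big(r+(1+K/\Lambda)\varrho_k\big)^2\|p\|^2,$$

and (iii) follows by induction. □

**Lemma 3.4.** *In Algorithm 2.1 we have $\alpha_k\ge\alpha_{\min}$ and $\varrho_k\ge\varrho_{\min}$, where*

$$D=1+\frac{1+4/\gamma}{\gamma},\qquad\alpha_{\min}=\min\Big\{\kappa,\frac{\xi}{(4+\gamma)D^2}\Big\},\qquad\varrho_{\min}=\frac{\gamma}{(4+1/\alpha_{\min})^2}.$$

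*Proof.* Lemma 2.2 gives $\|d_k\|\ge\|g_k\|$. By (4) and monotonicity,

$$\gamma\alpha_k\|d_k\|^2\le-h_k^Td_k\le-g_k^Td_k=\|g_k\|^2,$$

so $\|s_k\|\le\|g_k\|/\gamma$. Lemmas 3.2(i) and 3.3(i) then give $\|g_{k+1}\|\le(1+4/\gamma)\|g_k\|$. Consequently, for $k\ge1$,

$$\|d_k\|\le\|g_k\|+\frac{\|g_k\|^2}{\gamma\|g_{k-1}\|}\le D\|g_k\|,$$

and the last bound is trivial for $k=0$.

If $\alpha$ violates (4), Lipschitz continuity gives $\|g_k\|^2<(4+\gamma)\alpha\|d_k\|^2$. Hence $\alpha_k\ge\alpha_{\min}$. It follows that $\|h_k\|\le\|g_k\|+4\|s_k\|\le(4+1/\alpha_{\min})\|s_k\|$. Now use $\varrho_k\ge\gamma\|s_k\|^2/\|h_k\|^2$. □

The next lemma shows that a short step along $-g$ always makes the Liu–Storey numerator nonpositive, even if the projection onto $E$ is active. Its proof is valid for any $\beta$-cocoercive map and any closed convex set.

**Lemma 3.5.** *Let $w\in E$, $g=G(w)$ and $0<\alpha\le\beta$. Suppose that $z=w-\alpha g\in E$ and $h=G(z)\ne0$. Put*

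$$\sigma=\frac{h^Tg}{\|h\|^2},\qquad w^+=P_E[w-\alpha\sigma h],\qquad g^+=G(w^+).$$

*Then $(g^+)^T(g^+-g)\le0$.*

*Proof.* Define

$$a=\frac{w-w^+}{\alpha},\qquad r=\frac{w^+-z}{\alpha}=g-a,\qquad\zeta=\sigma h-a.$$

Apply Lemma 3.2(ii) to the pairs $(w,z)$, $(w,w^+)$ and $(w^+,z)$. Since $\alpha\le\beta$, we obtain

$$(g-h)^Tg\ge\|g-h\|^2,\qquad (g-g^+)^Ta\ge\|g-g^+\|^2,\qquad\|g^+-h\|\le\|r\|. \tag{10}$$

The first inequality says that $\sigma\ge1$.

Since $\alpha\zeta=w^+-(w-\alpha\sigma h)$, the characterization of the projection gives $\zeta^T(y-w^+)\ge0$ for all $y\in E$. Taking $y=w$ and $y=z$, we find

$$\zeta^Ta\ge0,\qquad\zeta^Tr\le0.$$

Thus $\sigma\,\zeta^Th=\|\zeta\|^2+\zeta^Ta\ge0$. Now $r=(g-\sigma h)+\zeta$ and $h^T(g-\sigma h)=0$, so $h^Tr=h^T\zeta\ge0$. Therefore

$$(a-h)^Tr=(\sigma-1)h^Tr-\zeta^Tr\ge0.$$

Together with the third inequality in (10), this gives

$$(g-g^+)^Tr=(a-h)^Tr+\|r\|^2-(g^+-h)^Tr\ge0.$$

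Adding the second inequality in (10), we get $(g-g^+)^Tg\ge\|g-g^+\|^2$, which is the assertion. □

**Theorem 3.6.** *Consider Algorithm 2.1 under Assumption 3.1, with arbitrary $b$, $\tau$ and $\xi$.*

(i) *If $\kappa\le1-\|A\|^2/2$, then for every $w_0\in E$ and $\gamma>0$, all the parameters $\delta_k$ are zero and $d_k=-g_k$ at every iteration. Moreover,*
$$\|g_{k+1}\|^2+\|g_{k+1}-g_k\|^2\le\|g_k\|^2 .$$

(ii) *If $1/(2\|A\|^2)<\kappa<1/\gamma$, there is $w_0\in E$ for which $\delta_1>0$ and $d_1\ne-g_1$.*

*In particular, if $\|A\|=1$ and $\gamma\kappa<1$, the MLSCD parameter vanishes identically from all starting points if and only if $\kappa\le1/2$.*

*Proof.* (i) Suppose $d_k=-g_k$, as is the case for $k=0$. Since $g_k\le w_k$ and $\alpha_k\le\beta\le1$, we have $z_k\ge(1-\alpha_k)w_k\ge0$. Lemma 3.5 gives $g_{k+1}^T(g_{k+1}-g_k)\le0$, which is equivalent to the displayed inequality. Unless the algorithm stops, (6) gives $\delta_{k+1}=0$, and the induction continues.

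(ii) Let $a$ be a unit eigenvector of $H$ for the eigenvalue $\ell=2\|A\|^2$. Since $He=0$, we have $a^Te=0$. Choose $\bar x$ with $A^T(A\bar x-b)=0$, and set

$$w_0=(\bar x,0)+Me+(\varepsilon/\ell)a,\qquad M,\varepsilon>0.$$

First perform one iteration with $\nabla q$ in place of $G$ and without $P_E$. With the trial step $\kappa$,

$$g_0=\tau e+\varepsilon a,\qquad h_0=\tau e-(\kappa\ell-1)\varepsilon a.$$

Since $\gamma\kappa<1$, we can fix $\varepsilon$ so small that $h_0^Tg_0\ge\gamma\kappa\|g_0\|^2$. Then $\kappa$ is accepted, and

$$g_1=g_0-\varrho_0Hh_0=\tau e+(1+\theta)\varepsilon a,\qquad\theta=\varrho_0\ell(\kappa\ell-1)>0.$$

None of $g_0,h_0,\varrho_0,g_1$ depends on $M$. For large $M$, the points $w_0,z_0,w_1$ are positive and $G=\nabla q$ at each of them. So this is the true first iteration.

Now $g_1^T(g_1-g_0)=\theta(1+\theta)\varepsilon^2>0$, so $\delta_1>0$. As $s_0=-\kappa g_0$ is not parallel to $g_1$, we have $d_1\neq-g_1$. □

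Above the threshold the conjugate gradient term may be present, and we now examine its effect. We use a classical fact [16, Chapter III]. For $w_0\in E=\operatorname{dom}\partial Q$ there is a unique Lipschitz curve $W:[0,\infty)\to E$ with $W(0)=w_0$ and $-W'(t)\in\partial Q(W(t))$ for almost all $t$. This *projected gradient flow* satisfies

$$\int_0^t\|W'\|^2=q(w_0)-q(W(t)). \tag{11}$$

**Theorem 3.7.** *Under Assumption 3.1, every admissible sequence satisfies*

$$\|w_k-W(t_k)\|^2\le3K\,(q(w_0)-f_*)\qquad\text{for all }k.$$

*Proof.* For $t\in[t_k,t_{k+1}]$, let $\theta=(t-t_k)/\varrho_k$ and

$$\psi(t)=(1-\theta)\|w_k-W(t)\|^2+\theta\|w_{k+1}-W(t)\|^2.$$

The function $\psi$ is locally Lipschitz, $\psi(0)=0$, and $\psi(t_k)=\|w_k-W(t_k)\|^2$. Apply (9) with $y=W(t)$ and $p=-W'(t)$. Almost everywhere,

$$\begin{aligned}\psi'(t)&=\frac{\|w_{k+1}-y\|^2-\|w_k-y\|^2}{\varrho_k}+2p^T(w_k-y)+2\theta p^T(w_{k+1}-w_k)\\
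&\le2K\|p\|^2-\frac{\|w_{k+1}-w_k\|^2}{\varrho_k}+2\|p\|\|w_{k+1}-w_k\|\\
&\le(2K+\varrho_k)\|p\|^2\le3K\|p\|^2.\end{aligned}$$

Integrate and use (11). □

The directions enter this estimate only through the clock. The same is true of the residual bound that follows.

**Theorem 3.8.** *Under Assumption 3.1, every admissible sequence $w_0,\dots,w_N$ with $N\ge1$ satisfies*

$$\|g_N\|\le10^5K\,\min\Big\{\min_{0\le i\le N}\|g_i\|,\ \frac R{t_N}\Big\}.$$

*Proof.* We may assume $g_N\ne0$. We use a Moreau envelope whose parameter is of the order of the square root of the remaining time. For $0\le k\le N$ put

$$\lambda_k=\Big(16+\frac{t_N-t_k}{K}\Big)^{1/2},\qquad\Phi_k=\min_y\Big\{Q(y)+\frac{\|w_k-y\|^2}{2K\lambda_k}\Big\}.$$

Let $y_k$ be the minimizer. Then

$$p_k:=\frac{w_k-y_k}{K\lambda_k}\in\partial Q(y_k),\qquad\Phi_k=Q(y_k)+\tfrac12K\lambda_k\|p_k\|^2.$$

Note that $\lambda_k\ge\lambda_N=4$. For $k<N$, Lemma 3.3(i) gives $\eta_k:=\varrho_k/K=\lambda_k^2-\lambda_{k+1}^2\in(0,1]$.

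*Step 1: a lower bound on each decrease.* By (9),

$$\|w_{k+1}-y_k\|^2\le K^2\big(\lambda_k^2-2\eta_k(\lambda_k-1)\big)\|p_k\|^2 .$$

Use $y_k$ as a competitor in $\Phi_{k+1}$. Since $\lambda_k(\lambda_k-\lambda_{k+1})\le\eta_k$,

$$\Phi_k-\Phi_{k+1}\ge K\,\frac{2\eta_k(\lambda_k-1)-\lambda_k(\lambda_k-\lambda_{k+1})}{2\lambda_{k+1}}\|p_k\|^2\ge\varrho_k\Big(1-\frac2{\lambda_k}\Big)\|p_k\|^2. \tag{12}$$

*Step 2: an upper bound on the total decrease.* Let $j\le N$. Lemma 3.3(iii) with $\Lambda=K\lambda_j$ gives

$$\|w_N-y_j\|\le K(\lambda_j^2+2\lambda_j-16)\|p_j\|.$$

Replacing $Q$ by its affine minorant $Q(y_j)+p_j^T(\cdot-y_j)$ gives

$$\Phi_N\ge Q(y_j)+p_j^T(w_N-y_j)-\tfrac12K\lambda_N\|p_j\|^2.$$

Since $\lambda_N\le\lambda_j$, it follows that

$$\Phi_j-\Phi_N\le K(\lambda_j^2+3\lambda_j-16)\|p_j\|^2. \tag{13}$$

Lemma 3.2(i) and (iii) also give

$$\|g_N\|\le\|G(y_j)\|+4\|w_N-y_j\|\le\big(1+4K(\lambda_j^2+2\lambda_j-16)\big)\|p_j\|. \tag{14}$$

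In particular, no $p_j$ is zero.

*Step 3: a minimum principle.* Fix $i\le N$, and choose $j\in\{i,\dots,N\}$ to minimize

$$a_k=\frac{\lambda_k-2}{\lambda_k+10}\,\|p_k\|^2 .$$

We claim that $\lambda:=\lambda_j<36$, so that the minimum is attained within a bounded time of $t_N$.

For $j\le k<N$ we have $(1-2/\lambda_k)\|p_k\|^2\ge a_j(1+10/\lambda_k)$. Since $\lambda_{k+1}^2/\lambda_k^2\ge16/17$, we also have

$$\frac{\eta_k}{\lambda_k}=\Big(1+\frac{\lambda_{k+1}}{\lambda_k}\Big)(\lambda_k-\lambda_{k+1})\ge1.9\,(\lambda_k-\lambda_{k+1}).$$

Summing (12), we find

$$\Phi_j-\Phi_N\ge Ka_j\big(\lambda^2-16+19(\lambda-4)\big).$$

Compare this with (13) and divide by $Ka_j>0$:

$$\lambda^2+19\lambda-92\le\frac{(\lambda+10)(\lambda^2+3\lambda-16)}{\lambda-2}\le(\lambda+10)(\lambda+5).$$

Hence $4\lambda\le142$, as claimed.

Next, $\|p_j\|^2\le7a_j\le7a_i\le7\|p_i\|^2$. From (14) and $4K\ge1$ we conclude that

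$$\|g_N\|\le5412\sqrt7\,K\|p_i\|\le15000\,K\|p_i\|\qquad(0\le i\le N). \tag{15}$$

*Step 4: two bounds on $p_i$.* Lemma 3.2(iii) with $z=w_i$ and $y=y_i$ gives $(K\lambda_i+1)g_i^Tp_i\ge K\lambda_i\|p_i\|^2$. Since $K\lambda_i\ge1$, we get $\|p_i\|\le2\|g_i\|$. With (15), this proves the first bound.

If $t_N\le4K$, then $\|g_N\|\le4R\le16KR/t_N$. So assume $t_N>4K$. Let $w_*$ be the point of $S$ nearest to $w_0$, and put $\Delta_k=\Phi_k-f_*>0$. The subgradient inequality and Lemma 3.3(ii) give

$$\Delta_k\le p_k^T(y_k-w_*)+\tfrac12K\lambda_k\|p_k\|^2\le p_k^T(w_k-w_*)\le R\|p_k\|.$$

By (12),

$$\Delta_k-\Delta_{k+1}\ge\tfrac12\varrho_k\|p_k\|^2\ge\frac{\varrho_k\Delta_k^2}{2R^2}.$$

Thus $1/\Delta_{k+1}-1/\Delta_k\ge\varrho_k/(2R^2)$, and $\Delta_k\le2R^2/t_k$ for $k\ge1$.

Let $l$ be the first index with $t_l\ge t_N/2$. Then $t_l\le t_N/2+K<3t_N/4$, and so

$$\frac{t_N}8\min_{l\le k<N}\|p_k\|^2\le\frac12\sum_{k=l}^{N-1}\varrho_k\|p_k\|^2\le\Delta_l\le\frac{4R^2}{t_N}.$$

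Some index $i$ therefore has $\|p_i\|\le6R/t_N$, and (15) proves the second bound. □

If Algorithm 2.1 stops at a solution, we regard all later iterates as equal to that solution.

**Corollary 3.9.** *Let Assumption 3.1 hold and put $C=10^5K/\varrho_{\min}$, which depends only on $\beta,\kappa,\gamma,\xi$. For every $N\ge1$, Algorithm 2.1 satisfies*

$$\|G(w_N)\|\le\frac{CR}N,\qquad f(x_N)-f_*\le\frac{CR\,(4R+2\tau\sqrt n)}N .$$

*If in addition $\mu\operatorname{dist}(w_k,S)\le\|g_k\|$ for some $\mu>0$ and all $k$, then $\operatorname{dist}(w_k,S)$ is at least halved in every $\lceil2C/\mu\rceil$ iterations.*

*Proof.* If the algorithm has not stopped, Lemma 3.4 gives $t_N\ge\varrho_{\min}N$. The two bounds follow from Theorem 3.8 and Lemma 3.2(iv). A tail of an admissible sequence is admissible, so $\|g_{k+N}\|\le C\operatorname{dist}(w_k,S)/N$. This gives the last assertion. □

Since $\alpha_k\ge\alpha_{\min}$, each iteration uses a bounded number of evaluations of $G$. The residual is therefore permanently below $\varepsilon$ after $O(1+R/\varepsilon)$ evaluations. The constants are not optimized and are very large for small $\gamma$, so these bounds describe orders and do not predict iteration counts.

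**Remark 3.10.** Corollary 3.9 cannot be deduced from the hypotheses of [7], namely monotonicity and Lipschitz continuity. Run Algorithm 2.1 with $\gamma\kappa\le1$ on $E=\mathbf R^2=\mathbf C$ and $G(w)=\mathrm i\omega w$. By induction, $\alpha_k=\kappa$, $w_{k+1}=w_k/(1+\mathrm i\kappa\omega)$ and $\delta_{k+1}=0$. For $\omega=N^{-1/2}$ this map is monotone and $1$-Lipschitz, and

$$\|g_N\|=\omega R\,(1+\kappa^2\omega^2)^{-N/2}\ge \exp(-\kappa^2/2)\,R/\sqrt N .$$

## 4. Applications

In this section $AA^T=I$, so that $\beta=1/2$. As in [7], the starting signal is $x_0=A^Tb$, and we split it as $w_0=((x_0)_+,(-x_0)_+)$. Then $Ax_0=b$, and hence

$$\nabla q(w_0)=\tau e,\qquad q(w_0)=\tau\|x_0\|_1. \tag{16}$$

### 4.1. Recovery of sparse signals

Orthonormalizing the rows is common in signal recovery tests; see, for example, [6]. The signal test in [7] does not state a normalization, so our results apply to it only after one is made. Put

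$$\Gamma=\|x_0\|_1-\min\{\|x\|_1:Ax=b\}.$$

Thus $\Gamma>0$ unless $x_0$ already solves the basis pursuit problem.

**Theorem 4.1.** *Let $AA^T=I$ and $\Gamma>0$, and let $w_0$ be as above. If $1\le N\le\Gamma/(12Kn\tau)$, then every admissible sequence satisfies*

$$f(x_k)-f_*\ge\frac{\tau\Gamma}2,\qquad\|g_k\|\ge\frac{\tau\Gamma}{18\|x_0\|_1}\qquad(k\le N).$$

*Consequently, for every such pair $(A,b)$ and all $\kappa,\gamma,\xi$, Algorithm 2.1 satisfies*

$$\sup_{0<\tau\le\|x_0\|_1}\|G(w_N)\|=\Theta(1/N),\qquad\sup_{0<\tau\le\|x_0\|_1}\big(f(x_N)-f_*\big)=\Theta(1/N).$$

*Proof.* By (16), $\tau e\in\partial Q(w_0)$. Apply Lemma 3.3(iii) with $y=w_0$, $p=\tau e$ and $\Lambda=K$. For $k\le N$,

$$\|x_k-x_0\|_1\le\sqrt{2n}\,\|w_k-w_0\|\le2n\tau(K+2t_k)\le6KNn\tau\le\Gamma/2 .$$

Hence $f(x_k)\ge\tau(\|x_0\|_1-\Gamma/2)$. Evaluating $f$ at a basis pursuit solution gives $f_*\le\tau(\|x_0\|_1-\Gamma)$. The first inequality follows.

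For $w_*\in S$ we have $\tau\|w_*\|_1\le f_*\le\tau\|x_0\|_1$. So $R\le2\|x_0\|_1$ for every $\tau$. Also $2\tau\sqrt n\le\Gamma/(6K)\le\|x_0\|_1$. Lemma 3.2(iv) now gives $f(x_k)-f_*\le9\|x_0\|_1\|g_k\|$, which proves the second inequality. In particular, Algorithm 2.1 does not stop during these iterations.

For the last assertion, the choice $\tau=\Gamma/(12KnN)$ gives the lower bounds. Corollary 3.9 and $R\le2\|x_0\|_1$ give the upper bounds. □

On the same problems, FISTA has objective error at most $2\|x_0-x_*\|^2/(N+1)^2\le8\|x_0\|_1^2/(N+1)^2$ for every $\tau$, where $x_*$ solves (1) [1]. For fixed $\gamma$, no search direction inserted into (4) and (5) attains this order.

Theorem 3.7 and (16) also give

$$\sup_k\|w_k-W(t_k)\|\le\sqrt{3K\tau\|x_0\|_1}.$$

This bound tends to zero with $\tau$. The distance to be travelled does not: $\|w_*\|_1\le\|w_0\|_1-\Gamma$ for $w_*\in S$, so $R\ge\Gamma/\sqrt{2n}$. As $\tau\to0$, all these methods therefore follow the same curve and differ only in their clocks.

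### 4.2. Image restoration

The image tests in [7] use rows of a discrete wavelet matrix, with $\kappa=0.5$, $\gamma=10^{-4}$ and $\xi=0.05$. For an orthonormal wavelet transform, these values lie exactly on the threshold of Theorem 3.6.

**Corollary 4.2.** *Let $A$ have orthonormal rows and let $\kappa=1/2$. For every $b$, every fixed $\tau$ and every $w_0\in E$, DF-MLSCD generates the same iterates as the projection method (4)–(5) with $d_k=-G(w_k)$.*

*Proof.* Apply Theorem 3.6(i) with $\|A\|=1$. □

The conclusion persists if $A$ is composed with a blur operator of norm at most one. By the same induction, it holds for any rule that starts with $d_0=-g_0$ and returns $-g_k$ whenever $g_k^T(g_k-g_{k-1})\le0$. Examples are the Polak–Ribière–Polyak and Liu–Storey rules truncated at zero.

The corollary concerns the published algorithm in exact arithmetic; we have not examined the code used in [7]. Under its hypotheses, the quality of the restored images owes nothing to the MLSCD parameter.

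## Conclusion

For sensing matrices of norm one and $\gamma\kappa<1$, the conjugate gradient term of DF-MLSCD vanishes from all starting points exactly when $\kappa\le1/2$. Whenever $\|A\|^2<2$, the last iterate has residual and objective error $O(1/N)$, whether or not that term is active. For matrices with orthonormal rows this worst-case order is sharp, and it cannot be improved by changing the search direction. An accelerated method in this family would have to modify the line search condition or the projection step.
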